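# Inclusion of a reachable set in a convex target: optimal smoothed complexity

Claude

*Autonomous unpublished manuscript*

For a linear controlled system $x'\in Ax+U$ in $\mathbb R^n$ with reachable set $M(t)$, and a convex compact target $M$, we ask whether $z+M(t)\subset M$. Even for strongly convex sets, finding the margin of this inclusion to accuracy $\varepsilon$ can require of order $\varepsilon^{-(n-1)/2}$ values of the support functions. We show that a random shift $z$ restores the geometric rate on average, with no assumption of strong convexity or smoothness.

Let both sets lie in a ball of radius $D$, and let $z$ be uniform in a ball of radius $\sigma$, where $\varepsilon\le\sigma\le D$. In mean square, $(CD/\sigma)^{(n-1)/2}\ln(2\sigma/\varepsilon)$ values suffice to find the margin, and $(CD/\sigma)^{(n-1)/2}$ suffice to decide the inclusion exactly. For small $\sigma/D$ both bounds are optimal up to the absolute constant $C$. We also treat inclusion over a time interval with a random initial state, and global minimization of a difference of Lipschitz convex functions with a random linear term.

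*Keywords:* reachable set, support function, smoothed complexity, difference of convex functions, Macbeath region.

## Introduction

Let $n\ge2$, let $A\in\mathbb R^{n\times n}$, and let $U\subset\mathbb R^n$ be compact with $0\in U$. The states that the system $x'\in Ax+U$, $x(0)=0$, can reach at time $t$ form the convex compact set
$$M(t)=\int_0^t e^{A\tau}U\,d\tau, \tag{1}$$
see [2]. Starting from $x_0$ shifts this set by $z=e^{At}x_0$. Displacing the target has the same effect. For a convex compact $M\subset\mathbb R^n$, the note [1] poses the following two problems with $z=0$.

**Problem 1.** Decide whether $z+M(t)$ and $M$ are disjoint.

**Problem 2.** Decide whether $z+M(t)\subset M$.

We write $(x,y)$ for the scalar product, $B_r$ for the closed ball of radius $r$ about zero, $S_1$ for the unit sphere, $|X|$ for the volume of $X$, and $s(p,M)=\max_{x\in M}(p,x)$. The letters $C,c$ denote positive absolute constants that may change from line to line. A set is *strongly convex with radius* $R$ if it is an intersection of closed balls of radius $R$, or equivalently a Minkowski summand of $B_R$ [3]. The set $M$ is *uniformly smooth with constant* $r$ if $M=M_0+B_r$ with $M_0$ convex and compact.

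In [1], Problem 1 with a uniformly smooth target is reduced to minimizing a support function over $S_1$. Suppose that $M(t)$ and $M_0$ are strongly convex and the minimum is negative. Then the gradient projection method, started where the function is nonpositive, converges geometrically. An analogous result for Problem 2 is announced there. If $M(t)$ is strongly convex with radius $R\le r$, then $s(\cdot,M)-s(\cdot,M(t))$ is again a support function, and the two problems have the same form. In general they differ: Problem 1 is convex, whereas Problem 2 asks for the global minimum of a difference of convex functions.

For arbitrary convex sets, approximation by polytopes leads to bounds of order $\varepsilon^{-(n-1)/2}$ [4–6]. With a number of queries polynomial in $n$, containment can be tested only up to a large dilation, see [7]. Branch-and-bound methods take $O(\ln(1/\varepsilon))$ steps on smooth functions with nondegenerate minima, with a constant depending on the function [8, 9]. A support function, however, may have a dense set of singularities. We know of no earlier logarithmic bound for Problem 2 that holds for all convex sets, even on average.

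We obtain such a bound in the smoothed model of Spielman and Teng [10]. The sets are arbitrary, the algorithm must be correct on every input, and its cost is averaged over a small random shift.

The cells we use are a functional form of Macbeath regions. Hierarchies of these regions appear in [11], and their volumes are related to volumes of caps in [6]. Discarding a cell according to the value at its centre follows [9]. The new step is an $L_2$ estimate, with respect to the shift, for the number of surviving cells. We derive it from the integrated maximum principle for the heat equation [12].

## Main result

Let $K,M\subset B_D$ be nonempty convex compact sets, and let $z\in B_D$. In Problem 2, $K=M(t)$. Put $g=s(\cdot,M)$, $h=s(\cdot,K)$, $S=S_1$, and
$$f_z(p)=g(p)-h(p)-(z,p),\qquad J(z)=\min_{p\in S}f_z(p). \tag{2}$$
Then $z+K\subset M$ if and only if $J(z)\ge0$. We call $J(z)$ the *margin*. It is 1-Lipschitz in $z$, and $|J(z)|\le3D$. An *evaluation* is one exact value of $g$ or $h$.

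**Theorem 1.** *There is a deterministic algorithm, given $D$ and $z$ and accessing the sets only through evaluations, with the following properties. Expectations refer to $z$ uniform in $B_\sigma$, where $0<\varepsilon\le\sigma\le D$. The algorithm does not know $\sigma$.*

*(i) For every $z\in B_D$ it finds $p\in S$ with $f_z(p)\le J(z)+\varepsilon$. The number $N$ of evaluations is always at most $(CD/\varepsilon)^{(n-1)/2}$, and*
$$(\mathsf E N^2)^{1/2}\le\Big(\frac{CD}{\sigma}\Big)^{\frac{n-1}2}\ln\frac{2\sigma}{\varepsilon}. \tag{3}$$

*(ii) With a different stopping rule it decides whether $z+K\subset M$. It never errs, it stops for almost every $z$, and*
$$(\mathsf E N^2)^{1/2}\le\Big(\frac{CD}{\sigma}\Big)^{\frac{n-1}2}. \tag{4}$$

The algorithm covers the possible minimizers by cells on which $g$ is affine up to an error $\eta$, and then halves $\eta$. We shall count the cells by applying the next lemma twice. An entropic form of it is known in optimal transport, see [13].

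**Lemma 1.** *Let $\Omega,X\subset\mathbb R^n$ be bounded Borel sets. Let $\Phi,\Psi$ be real Borel functions on them such that*
$$d(p,z):=\Phi(p)+\Psi(z)-(p,z)\ge0\quad\text{on }\Omega\times X.$$
*For $\delta>0$ put $(\mathcal Ta)(z)=\int_{\{p\in\Omega:\ d(p,z)\le\delta\}}a(p)\,dp$. Then*
$$\|\mathcal Ta\|_{L_2(X)}\le(4\pi e\delta/n)^{n/2}\|a\|_{L_2(\Omega)}.$$

**Proof.** We may assume that $a\ge0$ and that both sets are nonempty. Dilating the sets by $\lambda$, and multiplying $\Phi,\Psi,\delta$ by $\lambda^2$, multiplies the norm of $\mathcal T$ by $\lambda^n$. So we may take $\delta=n/2$.

The function $v(z)=\|z\|^2/2-\Psi(z)$ is bounded above on $X$, since $d\ge0$. Hence
$$\varphi(p)=\sup_{z\in X}\big(v(z)-\|p-z\|^2/2\big)$$
is locally Lipschitz on $\mathbb R^n$ and tends to $-\infty$ at infinity. The function $\xi_0=\max\{\varphi,\inf_\Omega\varphi\}$ is therefore bounded and Lipschitz. On $\Omega$ we have $\xi_0(p)=\varphi(p)\le\Phi(p)-\|p\|^2/2$. Put
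$$\xi(\tau,z)=\min_{p\in\mathbb R^n}\Big(\xi_0(p)+\frac{\|p-z\|^2}{2\tau}\Big),\qquad \xi(0,\cdot)=\xi_0 .$$
This Hopf–Lax function is bounded and Lipschitz, and $\xi_\tau+\|\nabla\xi\|^2/2=0$ almost everywhere [14, §3.3]. Since $\xi_0\ge\varphi$, we have $\xi(1,\cdot)\ge v$ on $X$. Thus
$$d(p,z)\ge\xi_0(p)+\|p-z\|^2/2-\xi(1,z)\quad\text{on }\Omega\times X.$$

Let $w$ solve $w_\tau=\frac12\Delta w$ with $w(0,\cdot)=ae^{-\xi_0}$, where $a=0$ outside $\Omega$. By the formula for the heat kernel,
$$(\mathcal Ta)(z)\le e^{n/2}\int_\Omega e^{-d(p,z)}a(p)\,dp\le(2\pi e)^{n/2}e^{\xi(1,z)}w(1,z).$$
The function $\tau\mapsto\int w^2e^{2\xi}dz$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1]$. Integration by parts gives, for almost all $\tau$,
$$\frac{d}{d\tau}\int w^2e^{2\xi}=\int\big(w\Delta w-w^2\|\nabla\xi\|^2\big)e^{2\xi}=-\int\|\nabla w+w\nabla\xi\|^2e^{2\xi}\le0.$$
At $\tau=0$ the integral equals $\|a\|_{L_2}^2$, which proves the lemma. ∎

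Define
$$G(p)=g(p)+3D\|p\|,\qquad F_z(p)=f_z(p)-J(z)\|p\|,$$
$$\Gamma(p,u)=G(p+u)+G(p-u)-2G(p).$$
Lemmas 2 and 3, and the construction of the algorithm, use only the following immediate properties.

(a) $S\subset B_1$ is compact, $F_z(p)$ is continuous and nonnegative on $B_D\times\mathbb R^n$, and $F_z=f_z-J(z)$ on $S$.

(b) The functions $G$, $G-g$ and $G-F_z$ are convex.

(c) $G$ is $4D$-Lipschitz, and $\Gamma(p,u)\ge6D(\|u\|-1)$ for $p\in S$.

For $\eta>0$ put
$$W(p,\eta)=\{u:\Gamma(p,u)\le\eta\},\qquad E(p,\eta)=\{y:G(p)+G^*(y)-(p,y)\le\eta\},$$
where $G^*$ is the Fenchel conjugate. The set $W(p,\eta)$ is a closed convex symmetric neighbourhood of zero. The set $E(p,\eta)\subset B_{4D}$ is the $\eta$-subdifferential of $G$. By convexity, $\Gamma(p,\theta u)\le\theta\Gamma(p,u)$ for $0\le\theta\le1$.

Let $\eta_0=96D$. By (c),
$$B_{12}\subset W(p,\eta_0)\subset B_{24}\qquad(p\in S). \tag{5}$$
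By (b), the second difference of $F_z$ is at most $\Gamma$. Since $F_z(p-u)\ge0$, it follows that
$$F_z(p+u)\le2F_z(p)+\eta\qquad(u\in W(p,\eta)). \tag{6}$$

**Lemma 2.** *(i) If $q\in p+\frac16W(p,\eta)$, then $\frac13W(p,\eta)\subset W(q,\eta)\subset3W(p,\eta)$.*

*(ii) If $W(p,\eta)$ is bounded, then $|W(p,\eta)|\,|E(p,\eta)|\ge(c\eta/n)^n$.*

**Proof.** Write $W=W(p,\eta)$ and $E=E(p,\eta)$. Take $y\in\partial G(p)$ and put $b(u)=G(p+u)-G(p)-(y,u)$. Then $b$ is convex, $b\ge0$, $b(0)=0$, and $\Gamma(p,u)=b(u)+b(-u)$.

(i) For $u,v\in\frac12W$,
$$\Gamma(p+v,u)\le b(v+u)+b(v-u)\le b(2v)+\tfrac12\Gamma(p,2u)\le\tfrac32\eta .$$
So $\frac13W\subset W(q,\eta)$ whenever $q-p\in\frac12W$. If $q-p\in\frac16W$, this gives $p-q\in\frac12W(q,\eta)$, and we may exchange $p$ and $q$.

(ii) By [15, §23],
$$s(u,E)=(y,u)+\inf_{\theta>0}\frac{b(\theta u)+\eta}{\theta}.$$
Let $u\in\partial W$. Then $b(u)+b(-u)=\eta$, and we may assume $b(u)\ge\eta/2$. The quotient is at least $\eta$ for $\theta\le1$, and at least $b(u)$ for $\theta\ge1$. Hence $s(u,E)+s(-u,E)\ge\eta/2$. This means that $E+(-E)\supset\frac\eta2W^\circ$, where $W^\circ$ is the polar body.

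It remains to apply the Rogers–Shephard inequality $|E+(-E)|\le4^n|E|$ for convex bodies [16], and the Bourgain–Milman inequality $|W||W^\circ|\ge(c/n)^n$ for symmetric convex bodies [17]. ∎

Let $\nu(z,\eta)\ge1$ be the largest length of a sequence $p_1,p_2,\ldots\in S$ such that
$$F_z(p_i)\le2\eta\ \text{ for all } i,\qquad p_j-p_i\notin\tfrac1{24}W(p_i,\eta)\ \text{ for } i<j. \tag{7}$$
The sets $\{z:\nu(z,\eta)\ge m\}$ are countable unions of compact sets, so $\nu$ is Borel in $z$.

**Lemma 3.** *Let $0<\eta\le\eta_0$, $\Omega=S+B_{1/10}$, and $Y=\bigcup_{p\in\Omega}E(p,\eta)$. Then $\nu(z,\eta)^2\le C^n|Y|/|B_\eta|$ for all $z\in B_D$. Moreover, suppose that a Borel set $X\subset B_D$ and Borel functions $\Phi,\Psi$ satisfy*
$$0\le\Phi(p)+\Psi(z)-(p,z)\le F_z(p)+2\eta\quad\text{on }\Omega\times X. \tag{8}$$
*Then $\int_X\nu(z,\eta)^2dz\le C^n|Y|$.*

**Proof.** Take a sequence as in (7). Put $W_i=W(p_i,\eta)$ and $V_i=p_i+\frac1{240}W_i$. If $V_i$ met $V_j$ for some $i<j$, then Lemma 2(i), applied at a common point, would give $W_j\subset9W_i$. This would imply $p_j-p_i\in\frac1{24}W_i$, contrary to (7). So the sets $V_i$ are disjoint.

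By (5) and (6), $V_i\subset\Omega$ and $F_z\le5\eta$ on $V_i$. Put $a(p)=|E(p,\eta)|$. For $p\in V_i$, Lemma 2 gives $a(p)\ge(c\eta/n)^n/|V_i|$. Integrating over $V_i$ and summing, we obtain
$$\nu(z,\eta)\le\Big(\frac{Cn}\eta\Big)^n\int_{\{p\in\Omega:\ F_z(p)\le5\eta\}}a(p)\,dp. \tag{9}$$

The set $Y$ is compact, and $G^*$ is finite on it. Apply Lemma 1 on $Y\times\Omega$, with $d=G^*(y)+G(p)-(y,p)$ and $\delta=\eta$, to the constant function 1. This gives
$$\|a\|_{L_2(\Omega)}\le(C\eta/n)^{n/2}|Y|^{1/2}. \tag{10}$$
By (9), (10) and the Cauchy–Schwarz inequality, $\nu^2\le(Cn/\eta)^n|\Omega||Y|$. The first claim follows because $|\Omega||B_\eta|\le(C\eta/n)^n$.

Under (8), the integral in (9) is at most $(\mathcal Ta)(z)$ with $\delta=7\eta$. A second application of Lemma 1 gives
$$\|\nu\|_{L_2(X)}\le(Cn/\eta)^n(C\eta/n)^{n/2}(C\eta/n)^{n/2}|Y|^{1/2}\le C^n|Y|^{1/2}.\qquad∎$$

**Proof of Theorem 1.** *Counting.* We have $G=s(\cdot,Z)$ with $Z=M+B_{3D}\subset B_{4D}$. Thus $E(p,\eta)=\{y\in Z:(p,y)\ge s(p,Z)-\eta\}$. Since $\|p\|\ge0.9$ on $\Omega$, all points of $Y$ lie in $Z$ within distance $2\eta$ of $\partial Z$. The inner parallel sets of $Z$ are convex, so their surface areas do not exceed that of $B_{4D}$. Hence $|Y|\le C^n|B_1|D^{n-1}\eta$, and Lemma 3 gives
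$$\nu(z,\eta)\le C^n(D/\eta)^{(n-1)/2}. \tag{11}$$

On a layer $X=\{z\in B_D:\lambda\le J(z)\le\lambda+\eta\}$, take $\Phi(p)=g(p)-h(p)-\lambda\|p\|$ and $\Psi=0$. Then
$$\Phi(p)-(p,z)=F_z(p)+(J(z)-\lambda)\|p\|,$$
so (8) holds. Adding adjacent layers, we get for all $\lambda\in\mathbb R$ and $\ell\ge0$
$$\int_{\{z\in B_D:\ \lambda\le J(z)\le\lambda+\ell\}}\nu(z,\eta)^2\,dz\le C^n|B_1|D^{n-1}(\ell+\eta). \tag{12}$$
On $B_\sigma$ the function $J$ varies by at most $2\sigma$. So for $\eta\le\sigma$,
$$\mathsf E\,\nu^2\le C^n\Big(\frac D\sigma\Big)^{n-1},\qquad \mathsf E\big[\nu^2\,\mathbf 1_{\{|J|\le\eta\}}\big]\le C^n\Big(\frac D\sigma\Big)^{n-1}\frac\eta\sigma. \tag{13}$$

*The algorithm.* Put $\eta_k=2^{-k}\eta_0$ and $W_k(p)=W(p,\eta_k)$. Fix a minimizer $p_*$ in (2). At stage $k$ the algorithm holds a finite ordered list $P_k\subset S$, a symmetric convex body $Q_k(p)$ for each $p\in P_k$, and the number $J_k=\min_{P_k}f_z$. We maintain three conditions:

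1. $Q_k(p)\subset W_k(p)\subset2Q_k(p)$ for all $p\in P_k$.
2. $p_*\in p+\frac16Q_k(p)$ for some $p\in P_k$.
3. $J(z)\le J_k\le J(z)+\eta_k$, and $P_k$ satisfies (7) with $\eta=\eta_k$.

Lemma 2(i), followed by (6) at the point $p_*$, shows that
$$p_*\in q+\tfrac16W_k(q)\quad\Longrightarrow\quad F_z(q)\le\eta_k. \tag{14}$$
Start with any single point of $S$ and $Q_0=B_{12}$. Conditions 1–3 hold by (5) and (14).

To pass to stage $k+1$, do the following for each $p\in P_k$. Write $Q=Q_k(p)$ and use the norm with unit ball $Q$. Choose in $(p+\frac16Q)\cap S$ a $\frac1{432}$-net of at most $145^n$ points, and call them *candidates*. Also choose a $\frac1{24}$-net $\mathcal N$ of $6Q$ with at most $289^n$ points. Such nets exist by the usual volume argument. They are chosen by a fixed rule and require no evaluations.

For a candidate $q$ we have $\frac12W_k(q)\subset W_{k+1}(q)\subset W_k(q)$. Hence Lemma 2(i) gives
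$$\tfrac16Q\subset W'\subset6Q,\qquad W':=W_{k+1}(q). \tag{15}$$
Test each point of $\mathcal N$ for membership in $W'$. Let $Q_{k+1}(q)$ be the convex hull of the accepted points and their negatives. By (15), each point of $\frac34W'$ differs from a point of $\mathcal N$ by an element of $\frac14W'$, and that point of $\mathcal N$ is accepted. So $\frac34W'\subset Q_{k+1}(q)+\frac14W'$. Comparing support functions gives condition 1.

Now pool all candidates and scan them in order. Keep $q$ unless $q\in q'+\frac1{12}Q_{k+1}(q')$ for a previously kept $q'$. By condition 1, the kept points satisfy the second part of (7). Let $J_{k+1}$ be the least value of $f_z$ on them. Let $P_{k+1}$ consist of the kept points with $f_z\le J_{k+1}+\eta_{k+1}$.

By condition 2 and (15), some candidate $q$ satisfies $p_*\in q+\frac1{72}W_{k+1}(q)$. There is a kept point $q'$, possibly $q$ itself, with $q\in q'+\frac1{12}Q_{k+1}(q')$. Lemma 2(i) gives $W_{k+1}(q)\subset6Q_{k+1}(q')$, so $p_*\in q'+\frac16Q_{k+1}(q')$. By (14), $f_z(q')\le J(z)+\eta_{k+1}$. Therefore $q'\in P_{k+1}$, and conditions 2 and 3 hold.

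The whole step takes at most $C^n\nu(z,\eta_k)$ evaluations.

*Stopping.* For (i), stop when $\eta_k\le\varepsilon$ and return the best point of $P_k$. Then
$$N\le C^n\sum_{\eta_k>\varepsilon}\nu(z,\eta_k). \tag{16}$$
The bound for every $z$ follows from (11). For (3), use the triangle inequality in $L_2$. By (11), the terms with $\eta_k>\sigma$ are bounded by a geometric series with sum at most $C^n(D/\sigma)^{(n-1)/2}$. There are at most $\log_2(2\sigma/\varepsilon)$ other terms, and (13) bounds each of them. Since $n\le2(n-1)$, the factor $C^n$ can be absorbed into the base.

For (ii), answer "no" as soon as $J_k<0$, and "yes" as soon as $J_k\ge\eta_k$. Both answers are correct by condition 3. The algorithm continues past stage $k$ only if $|J(z)|\le\eta_k$. Hence
$$N\le2+C^n\sum_{k\ge0}\nu(z,\eta_k)\,\mathbf 1_{\{|J(z)|\le\eta_k\}}.$$
Use (11) for $\eta_k>\sigma$ and the second estimate in (13) for $\eta_k\le\sigma$. Both series are geometric. This proves (4), and in particular $N<\infty$ almost everywhere. ∎

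The uniform distribution is not essential. If $z$ has a density $\rho\in L_2(B_D)$, then the case $\sigma=D$ of (3) gives
$$\mathsf EN\le C^n\|\rho\|_{L_2}|B_D|^{1/2}\ln(2D/\varepsilon).$$

The bounds of Theorem 1 are sharp even when the target is a ball and the reachable set is strongly convex. The proof uses the standard device of hidden bumps [18].

**Theorem 2.** *Let $0<\varepsilon\le\sigma\le2^{-20}D$, $M=B_{D/2+\sigma}$, and $\|z\|\le\sigma$. Consider the systems with $A=0$, $t=1$ and $0\in U\subset B_D$, where $U$ is strongly convex with radius $D$. Thus $K=U$. Suppose that a randomized algorithm, querying values and gradients of $s(\cdot,K)$, finds $J(z)$ within $\varepsilon$ with probability at least $2/3$ for each such system. Then for $U=B_{D/2}$ its expected number of queries is at least*
$$(cD/\sigma)^{(n-1)/2}\ln(2\sigma/\varepsilon).$$
*If instead it solves Problem 2 with probability at least $2/3$ for each such system, this number is at least $(cD/\sigma)^{(n-1)/2}$.*

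**Proof.** Let $\chi(r)=\max\{1-r,0\}^3$. For $q\in S_1$ and $0<\delta\le1$, define a positively homogeneous function by
$$h_q(p)=\frac D2+\frac{D\delta^2}{64}\,\chi\Big(\frac{\|p-q\|^2}{\delta^2}\Big),\qquad p\in S_1.$$
Parametrize a great circle by arc length. Where $r=\|p-q\|^2/\delta^2\le1$, we have $|r'|\le2/\delta$ and $|r''|\le2/\delta^2$. So $|(\chi\circ r)''|\le30/\delta^2$, and $0<h_q+h_q''<D$ along the circle. Hence both $h_q$ and $D\|\cdot\|-h_q$ are convex, and $h_q$ is the support function of an admissible set $U_q$.

Write $z=\|z\|q_0$ with $q_0\in S_1$. For $U=B_{D/2}$ and $p\in S_1$,
$$f_z(p)=\sigma-(z,p),\qquad J(z)=\sigma-\|z\|\in[0,\sigma],\qquad f_z(p)-J(z)\le\tfrac\sigma2\|p-q_0\|^2 .$$
Take $\theta=4^{-j}$, $j\ge0$, with $\sigma\theta^2\ge\varepsilon$. There are at least $c\ln(2\sigma/\varepsilon)$ such values. Put $\delta=16\theta\sqrt{\sigma/D}\le\theta/16$.

The zone $\{q\in S_1:\theta/2\le\|q-q_0\|\le\theta\}$ contains a cap of chordal radius $\theta/4$. Comparing areas, we find in it at least $(c\theta/\delta)^{n-1}\ge(cD/\sigma)^{(n-1)/2}$ points $q$ that are $2\delta$-separated. The open caps of radius $\delta$ about these points are disjoint, also for different $\theta$.

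Replacing $B_{D/2}$ by $U_q$ lowers $f_z(q)$ by $4\sigma\theta^2$. It therefore lowers $J(z)$ by at least $3.5\,\sigma\theta^2>2\varepsilon$. With the same random choices, the runs on the two sets coincide unless a direction in the cap about $q$ is queried. No output is correct for both sets. So, for $U=B_{D/2}$, each cap is queried with probability at least $1/3$. Summing over the caps gives the first bound.

For the second bound use only $\theta=1$. The inclusion holds for $B_{D/2}$ and fails for every corresponding $U_q$. ∎

Taking $\sigma=\varepsilon$ gives the worst-case lower bound $(cD/\varepsilon)^{(n-1)/2}$. Thus strong convexity and uniform smoothness alone give no uniform geometric rate for Problem 2.

When $x_0\neq0$, the sets $e^{At}x_0+M(t)$ need not increase with $t$. Keeping all trajectories in $M$ is then a condition at every moment of time. It can still be verified exactly at finite expected cost.

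**Theorem 3.** *Let $A$, $T$ and bounds for the sizes of $U$ and $M$ be given. Let $x_0$ have a bounded density supported in a given ball. There is a deterministic algorithm, using values of $s(\cdot,M)$ and $s(\cdot,M(t))$, that decides whether*
$$e^{At}x_0+M(t)\subset M\quad\text{for all }t\in[0,T].$$
*It never errs, and its expected number of evaluations is finite.*

**Proof.** Choose $D$ so that $M$, $M(t)$ and $e^{At}x_0$ lie in $B_D$ for all $t\le T$ and all possible $x_0$. Let $I(t)$ be the margin (2) for $K=M(t)$ and $z=e^{At}x_0$. For fixed $p\in S_1$, the time derivative of the function being minimized is $-s(p,e^{At}U)-(p,Ae^{At}x_0)$. It is bounded by a known constant $\Lambda>0$ and is $\Lambda$-Lipschitz. Hence $I$ is $\Lambda$-Lipschitz, and
$$I(t)\ge\min\{I(t'),I(t'')\}-\Lambda(t''-t')^2\qquad(t'\le t\le t''). \tag{17}$$

In round $j\ge0$ we hold some dyadic intervals of length $2^{-j}T$, starting with $[0,T]$. At their endpoints we use Theorem 1(i) to compute upper estimates of $I$ with error at most $\delta_j=\Lambda T^24^{-j}$. If an estimate is negative, we answer "no". Otherwise we drop every interval whose two estimates are at least $2\delta_j$. On such an interval $I\ge0$ by (17). We halve the remaining intervals, and answer "yes" if none remain.

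Fix a dyadic interval of length $2^{-j}T$. It can be halved only on the event $H$ that $|I|\le2\delta_j$ at one of its endpoints. The densities of $e^{At}x_0$ are uniformly bounded, so (12) and $\nu\ge1$ give $\mathsf P(H)=O(4^{-j})$. Here and below, the implied constants depend on neither $j$ nor the interval.

Halving causes three runs in the next round. On $H$, we have $|I(t)|=O(2^{-j})$ at each of the three times $t$ involved. By (16), the cost of each run is bounded by $O(j+1)$ terms of order $\nu=\nu(e^{At}x_0,\eta)$, defined with $K=M(t)$.

If $\eta\ge2^{-j/n}$, then (11) gives $\mathsf E[\nu\mathbf 1_H]=O(2^{j/2}4^{-j})$. If $\eta<2^{-j/n}$, then (12) gives $\mathsf E[\nu^2\mathbf 1_H]=O(2^{-j/n})$. By Cauchy–Schwarz, $\mathsf E[\nu\mathbf 1_H]=O(2^{-j/(2n)}2^{-j})$ in this case.

There are $2^j$ intervals of this length. The total expected cost is therefore $O\big(\sum_j(j+1)2^{-j/(2n)}\big)$, which is finite. ∎

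Homogeneity of $g$ and $h$ was needed only to lower the exponent from $n/2$ to $(n-1)/2$. Without it we obtain a general result on global optimization.

**Theorem 4.** *In (2), let $S\subset B_1$ be a given nonempty convex compact set, and let $g,h$ be arbitrary convex $D$-Lipschitz functions on $\mathbb R^n$. For every $z\in B_D$, the algorithm finds a point of $S$ with $f_z\le J(z)+\varepsilon$. If $z$ is uniform in $B_\sigma$ and $0<\varepsilon\le\sigma\le D$, then*
$$(\mathsf EN^2)^{1/2}\le(CD/\sigma)^{n/2}\ln(2\sigma/\varepsilon). \tag{18}$$
*For $S=B_1$ and $\sigma\le2^{-20}D$, this is optimal up to the value of $C$ among algorithms that find $J(z)$ within $\varepsilon$ with probability at least $2/3$ on every input.*

**Proof.** Put
$$G=g+3D\operatorname{dist}(\cdot,S),\qquad F_z=f_z-J(z)+3D\operatorname{dist}(\cdot,S).$$
Since $f_z$ is $3D$-Lipschitz and $\operatorname{diam}S\le2$, properties (a)–(c) hold. Condition (8) holds on $X=B_D$ with $\Phi=G-h$ and $\Psi=-J$. Also $Y\subset B_{4D}$. Lemma 3 gives
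$$\nu(z,\eta)^2\le(CD/\eta)^n,\qquad \mathsf E\,\nu^2\le(CD/\sigma)^n. \tag{19}$$
Summing (16) as before proves (18).

For the lower bound take $\psi(p)=\sqrt{1+\|p\|^2}$, $h=\frac D2\psi$ and $g=h+4\sigma\psi$. For $z\in B_\sigma$, the minimizer $p_z$ lies in $B_{1/3}$, and $f_z(p)-J(z)\le2\sigma\|p-p_z\|^2$. Take $\theta=\frac124^{-j}$ with $4\sigma\theta^2\ge\varepsilon$, and put $\delta=64\theta\sqrt{\sigma/D}\le\theta/16$.

For $\theta/2\le\|q-p_z\|\le\theta$, add $\frac{D\delta^2}{256}\chi(\|p-q\|^2/\delta^2)$ to $h$. The bump is supported in $B_1$, where the eigenvalues of $\psi''$ are at least $2^{-3/2}$. So the new function is convex, and it is $D$-Lipschitz. The minimum drops by at least $14\sigma\theta^2>2\varepsilon$. Each $\theta$ provides $(cD/\sigma)^{n/2}$ bumps, all with disjoint supports, and we conclude as in Theorem 2. ∎

The same count applies to a classical method, the cutting-plane scheme for a difference of convex functions [19]. Take any $p_0\in S$. For $k\ge1$, with $y_i\in\partial g(p_i)$, choose a convex function $g_k$ such that
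$$\max_{i<k}\big(g(p_i)+(y_i,\cdot-p_i)\big)\le g_k\le g,$$
for instance the left-hand side. Let $p_k$ be a global minimizer of $g_k-h-(z,\cdot)$ on $S$. Stop when $v_k:=g(p_k)-g_k(p_k)\le\varepsilon$. For support functions, the method grows a polytope inside $M$ by adding support points. If $K=\{0\}$ and the initial polytope contains $z$ in its interior, it is the expanding polytope algorithm [20].

**Theorem 5.** *This method stops at a point with $f_z(p_k)\le J(z)+\varepsilon$. Its number of iterations satisfies (3) in the setting of Theorem 1, and (18) in the setting of Theorem 4.*

**Proof.** Since $g_k\le g$, we have $f_z(p_k)-v_k\le J(z)$. Thus $F_z(p_k)\le v_k\le4D$. For $i<k$, property (b) gives
$$\Gamma(p_i,p_k-p_i)\ge g(p_k)-g(p_i)-(y_i,p_k-p_i)\ge v_k .$$
So the iterates with $\eta<v_k\le2\eta$ satisfy (7). The number of iterations is at most $1+\sum\nu(z,2^j\varepsilon)$, where the sum is over $j\ge0$ with $2^j\varepsilon<4D$. It remains to apply (11) and (13), or (19). ∎

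Theorem 5 does not count the work spent on its subproblems. In Theorem 1 every evaluation is counted, but we have not optimized the constants. The logarithmic bounds above are averages. For a fixed shift we obtain slightly less. Let $N_j$ be the cost at $\varepsilon=2^{-2^j}D$. By (3), the series $\sum_{j\ge1}(N_j/(j2^j))^2$ is integrable over $B_D$. Hence $N=o\big(\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon\big)$ for almost every $z$.

Theorem 1 also covers the reverse inclusion $M\subset z+M(t)$, by exchanging the sets and replacing $z$ by $-z$. Problem 1 is the case $K=\{0\}$ with target $M+(-M(t))$ and $2D$ in place of $D$.
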